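# The Price of Equalized Odds in Combining Multiple Experts Online

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who combines black-box experts online would like to be accurate and to have the same false positive and false negative rates in every group. Outside the i.i.d. setting, equalized odds is known to be incompatible with vanishing regret. We show that it can still be enforced at a multiplicative cost in error, and we determine that cost. Suppose the size of each group-label subset and an attainable pair of target rates are known. Then one algorithm equalizes odds exactly, on every sequence and for any number of groups, at $3/2+o(1)$ times the target. The constant $3/2$ is optimal. Suppose instead that groups and labels are i.i.d. while the experts behave adversarially. Then neither input is needed, the fairness violation vanishes however biased the experts are, and the optimal factor is exactly the number of groups. It remains linear in that number even if all experts are promised to be fair. Along the way we characterize all linear label-by-label loss guarantees that can be achieved by selecting among experts.

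## 1 Introduction

Loan, hiring and admission decisions often draw on human reviewers and purchased models that cannot be retrained. Reviewers change their habits, and so do applicants. A rule for combining such experts should therefore keep its guarantees when the data drift.

The guarantee studied here is equalized odds [Hardt et al., 2016]. Blum et al. [2018] proved that on non-i.i.d. sequences no algorithm with vanishing regret can preserve it, even when each expert satisfies it. Sun et al. [2021] responded with G-FORCE, an algorithm for stochastic arrivals. It keeps one multiplicative weights (MW) instance for each group and label. The label is unknown at decision time, so it chooses an instance by a *blind selection rule* and pays a *cross-instance cost* when it chooses wrongly. That cost appears in their regret bound without being controlled, and their fairness bound does not vanish with time.

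This leaves a basic question open. If equalized odds is mandatory and the experts may drift, how much accuracy must be given up? We call the best possible multiplicative factor the *price* of equalized odds. Our contributions are as follows.

(i) We determine the unavoidable cross-instance cost. A matrix of label-by-label loss guarantees is achievable exactly when its entries have geometric mean at least $1/m$ along every cycle of length $m$ (Theorem 1).

(ii) We give an algorithm with zero fairness violation on arbitrary sequences. It takes as input the subset sizes and a target that some mixture of experts meets. Its price relative to the target is $3/2$, which is optimal, and neither input can be dropped (Theorems 2 and 3, Proposition 1).

(iii) For i.i.d. groups and labels with adversarial experts, we give an algorithm that needs no target and no assumption on the experts. With $k$ groups its price is $k$, which is optimal (Theorems 4 and 5).

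(iv) We show that assuming fair experts, as both earlier papers do, cannot bring this price below $k/4$ when there are many experts (Theorem 6).

To our knowledge, (ii) and (iii) are the first guarantees of vanishing equalized odds violation together with competitive error against adversarial experts.

## 2 Related Work

In the batch setting, Hardt et al. [2016] obtain equalized odds by mixing a classifier with constant predictions. Our algorithms use the same resource, but must decide when to use it without seeing the future. For i.i.d. data, Bechavod et al. [2019] enforce equal opportunity online under partial feedback.

For adversarial data, positive results concern other criteria. These include equalized error rates [Blum et al., 2018; Guzmán et al., 2021] and subgroup regret [Blum and Lykouris, 2020]. Chzhen et al. [2021] treat criteria such as demographic parity through approachability, with stochastic contexts. Controlling one loss while having no regret in another is impossible in general [Mannor et al., 2009; Blum and Shao, 2020], and Bernstein et al. [2010] relax the benchmark in order to control false positives.

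Our problem is also related to learning with vector costs. Kesselheim and Singla [2020] show that the competitive ratio for the largest of $K$ cumulative costs is $\Theta(\log K)$. Such results give upper bounds on each cost, whereas equalized odds requires equalities.

Several ingredients come from earlier work. The proof of Lemma 1 is a potential argument in the style of Blackwell [1956] and Blum and Mansour [2007], applied to the architecture of Sun et al. [2021]. Its two-label selection rule resembles the $3/2$-approximate two-machine mechanism of Koutsoupias [2014]. The two-phase adversary in Theorem 3 follows a pattern used by Azar et al. [1995], Mannor et al. [2009] and Blum et al. [2018].

## 3 Setting and preliminaries

**Setting.** There is a set $\mathcal F$ of $d$ experts, and there are $k$ disjoint groups. In each round $t=1,\dots,T$:

- An individual of group $z^t$ arrives, and each expert advises $+$ or $-$.
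- The learner predicts $+$ with a probability $x^t$ of its choice.
- The label $y^t\in\{+,-\}$ is revealed.

Our algorithms follow a random expert or make a constant prediction, and they choose without looking at the current advice. All lower bounds on the price hold even for learners that see the advice and use it arbitrarily.

**Notation and assumptions.** A *cell* is a pair $(z,y)$. Its size is $n_{z,y}$, and the list of all cell sizes is the *census*. The loss in a round is the probability of a wrong prediction, as in [Blum et al., 2018; Sun et al., 2021]. Realized mistake counts differ from cumulative losses by the usual square-root martingale term.

Let $L_{z,y}$ be the learner's cumulative loss on a cell, and let $R_{z,y}=L_{z,y}/n_{z,y}$, with $0/0=0$. Thus $\mathrm{FPR}_z=R_{z,-}$ and $\mathrm{FNR}_z=R_{z,+}$. An extra subscript $f$ denotes the same quantity for an expert or a fixed mixture of experts.

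**Performance metric.** We measure accuracy and fairness as follows.

**Definition 3.1 (Error and gap).**
$$\mathrm{err}=\frac1T\sum_{z,y}L_{z,y},\qquad \mathrm{gap}=\max_{y,z,z'}|R_{z,y}-R_{z',y}|.$$
Equalized odds holds when $\mathrm{gap}=0$. The quantities $\mathrm{err}(f)$ and $\mathrm{gap}(f)$ are defined in the same way. A subscript $t$ restricts them to the first $t$ rounds.

**Fixed Share algorithm.** We use one result from the online learning literature [Herbster and Warmuth, 1998; Adamskiy et al., 2016]. Consider $N$ experts and at most $T$ rounds of losses in $[0,1]$. Fixed Share, tuned to $N$ and $T$, has regret $O(\sqrt{T\ln(NT)})$ to every expert on every interval of rounds.

## 4 Quota-MW algorithm

Training each MW instance only on its own label can discard a good expert. Suppose $\mathcal F$ consists of the two constant classifiers and one classifier with small positive error rates. The instance for $+$ converges to "always $+$", and the instance for $-$ converges to "always $-$". Any blind selection between them is a coin toss.

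We therefore let every instance learn from every label, with different weights. This gives upper bounds on both error rates. A second device, the quota rule, turns the upper bounds into equalities.

### 4.1 Quota-MW mechanism

A separate copy of the algorithm is run for each group, so we omit $z$. We describe the first three steps for $K$ labels and arbitrary expert losses $\ell_f^t\in[0,1]$. Their parameters are a nonnegative $K\times K$ matrix $M$ and a learning rate $\eta$.

Instance $i$ holds weights $w_{f,i}$, all initially $1$. Let $\Phi_i=\sum_f w_{f,i}$ and $\pi_{f,i}=w_{f,i}/\Phi_i$.

**Optimization Step.** The blind selection rule is the distribution
$$q_i\;\propto\;\Phi_i\min_j\frac{M_{ij}}{\Phi_j}.\tag{1}$$

**Prediction Step.** The *proposal* is to draw an instance $i$ from $q$ and follow an expert drawn from $\pi_{\cdot,i}$. Its expected loss is $\hat\ell^t=\sum_{i,f}q_i\pi_{f,i}\ell_f^t$.

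**Update Step.** When the label $y$ is revealed, every instance is updated:
$$w_{f,i}\leftarrow w_{f,i}\,\bigl(1+\eta\,\hat\ell^t\,\mathbf 1\{y=i\}\bigr)\bigl(1-\eta M_{iy}\ell_f^t\bigr).\tag{2}$$

**Quota rule.** For binary labels, the actual prediction is obtained by adjusting the proposal. The update (2) still uses the unadjusted proposal.

Fix rates $e_-,e_+\ge0$ with $e_-+e_+\le1$. Before a round, let $r_y$ be the number of individuals with label $y$ who remain, including the current one. This number is known from the census. Let $Q_y=\max\{0,\,e_yn_y-L_y\}$ be the unused error quota, where $L_y$ is the actual loss so far.

Call the state *safe* if some $s\in[0,1]$ satisfies
$$Q_-\le s\,r_-,\qquad Q_+\le(1-s)\,r_+.\tag{3}$$
Call it *tight* if some $s\in[0,1]$ gives equality in both.

At the first tight state, fix such an $s$ and predict $+$ with probability $s$ from then on. Before that, let $\rho_y=Q_y/r_y$ and move the proposed probability of $+$ to the nearest point of
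$$\bigl[\;Q_--(1-\rho_+)(r_--1),\;\;1-Q_++(1-\rho_-)(r_+-1)\;\bigr].\tag{4}$$
This clipping is the one exception to choosing without looking at the advice. It has no effect when (4) contains $[0,1]$.

### 4.2 Theoretical Analysis of Quota-MW

All proofs are in the appendix.

#### Regret Bound

Let $\hat L_i$ and $L_{f,i}$ be the cumulative losses of the proposal and of expert $f$ on rounds with label $i$.

**Definition 4.1 (Achievable cross-instance costs).** A matrix $M$ is *achievable* if, for every $d$, some algorithm that selects an expert before seeing the label and the losses guarantees
$$\hat L_i\le\sum_jM_{ij}L_{f,j}+o(T)\qquad\text{for all labels } i \text{ and all experts } f.$$
It satisfies the *cycle condition* if, for every $m\ge1$ and all distinct labels $i_1,\dots,i_m$,
$$M_{i_1i_2}M_{i_2i_3}\cdots M_{i_mi_1}\ge m^{-m}.$$

The entry $M_{ij}$ is the amount the learner may lose on label $i$ for each unit that the expert loses on label $j$.

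**Lemma 1 (Upper Bound).** *Let $M$ satisfy the cycle condition, let $\bar M$ be its largest entry, and let $0<\eta\le1/(2\bar M)$. On every sequence, for every label $i$ and every mixture $f$,*
$$\hat L_i\le(1+\eta)\Bigl[(1+\eta\bar M)\sum_jM_{ij}L_{f,j}+\frac{\ln(Kd)}{\eta}\Bigr].$$

**Lemma 2 (Lower Bound).** *A matrix that violates the cycle condition is not achievable, even on i.i.d. sequences.*

Taking $\eta=T^{-1/2}$ gives the following characterization.

**Theorem 1 (Cross-instance costs).** *A nonnegative matrix is achievable if and only if it satisfies the cycle condition.*

Consider two labels, and write FP and FN for the numbers of false positives and false negatives. For $\theta,\theta'\ge0$, the guarantees
$$\mathrm{FP}\le\mathrm{FP}_f+\theta\,\mathrm{FN}_f+o(T),\qquad \mathrm{FN}\le\mathrm{FN}_f+\theta'\,\mathrm{FP}_f+o(T)$$
can hold for all experts at once exactly when $\theta\theta'\ge1/4$. The regret bound of a single cost-sensitive MW instance gives them only for $\theta\theta'\ge1$.

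#### Fairness Bound

The quota rule raises both error rates to prescribed values without knowing any label in advance. It never pushes a rate above the larger of its prescribed value and the proposal's rate.

**Lemma 3 (Quota rule).** *Let $\hat R_y$ be the error rates of any sequence of proposals. On every sequence with the given census, the quota rule is well defined, and*
$$e_y\le R_y\le\max\{e_y,\hat R_y\}\qquad\text{for } y\in\{+,-\}.$$

Now fix a *target* $\tau_-,\tau_+>0$ and set
$$B=\min_{z,y}\tau_yn_{z,y},\qquad \eta=\sqrt{\ln(2d)/B},\qquad c=\tfrac32+6\eta .$$
On group $z$, run Quota-MW with
$$M=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad \ell_f^t=\frac{B}{\tau_{y^t}n_{z,y^t}}\mathbf 1\{f\text{ errs in round }t\},\qquad e_y=c\,\tau_y .$$

**Theorem 2 (Fairness Bound).** *Assume $B\ge4\ln(2d)$ and $c(\tau_-+\tau_+)\le1$. Let $\lambda_z=\min_f\max_yR_{f,z,y}/\tau_y$, where $f$ ranges over mixtures of experts. On every sequence with the given census, every cell satisfies*
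$$c\,\tau_y\le R_{z,y}\le c\,\tau_y\max\{1,\lambda_z\}.$$
*In particular, suppose that on each group some mixture has FPR at most $\tau_-$ and FNR at most $\tau_+$. Then*
$$\mathrm{FPR}_z=c\,\tau_-\quad\text{and}\quad\mathrm{FNR}_z=c\,\tau_+\qquad\text{for every group } z.$$

**Implication of the theoretical result.** When the target is attainable, the gap is exactly zero at the finite horizon $T$. The order of arrival is arbitrary, no expert has to be fair, and the good mixture may differ between groups. If the target equals the rates of the best fair mixture, the error is $c$ times that mixture's error. If the target is too optimistic, the gap grows at most linearly in $\max_z\lambda_z-1$.

#### Optimal balance between regret and fairness

The factor $3/2$ is necessary even for fair experts and a perfectly balanced census.

**Theorem 3.** *Let $0<\epsilon<1/2$, with $\epsilon n$ an integer. Consider any learner that knows the census and the target $(\epsilon,\epsilon)$. There is a random sequence with two groups, four cells of size $n$, and two experts of gap zero, one of which has all its error rates equal to $\epsilon$, such that*
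$$\mathbb E\bigl[\mathrm{err}+\tfrac12\mathrm{gap}\bigr]\ge\bigl(\tfrac32-\epsilon\bigr)\epsilon-O(n^{-1/2}).$$

Both inputs of Quota-MW are also necessary.

**Proposition 1.** *(a) Suppose the learner knows the census but no target. For no constant $C$ can it guarantee both $\mathbb E\,\mathrm{gap}=o(1)$ and $\mathbb E\,\mathrm{err}\le C\min_f\mathrm{err}(f)+o(1)$. This holds even with four equal cells and two experts of gap zero.*

*(b) Suppose the learner knows an attainable target $(\epsilon,\epsilon)$ but not the census. Then one of its expected error rates can be forced to be at least $1/2-o(1)$.*

## 5 Case study: stochastic groups and labels

We now assume, with Sun et al. [2021], that the cell $(z^t,y^t)$ is drawn independently of the past from a fixed distribution $(p_{z,y})$. We make no assumption on the advice. An adversary chooses it after seeing the past and the current cell, including the label. This models a stable population whose features and reviewers change arbitrarily.

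The learner knows only $T$ and a lower bound $0<p_0\le\min_{z,y}p_{z,y}$. Write $\mu_y=\sum_zp_{z,y}$.

### 5.1 Debt-MW mechanism

Let $\hat\mu_y^t$ be the empirical frequency of label $y$ before round $t$. Let $\hat p_{z,y}^t$ be the empirical frequency of the cell, raised to $p_0$ if it is smaller. In round 1, set both to $1$.

The algorithm keeps a score $E_{z,y}$ for each cell, initially zero. When that cell occurs, the score increases by the learner's loss divided by $\hat p^t_{z,y}$. Let $H_y=\max_zE_{z,y}$. Before each round, every group $z$ is assigned one of three modes, which applies if the arriving individual belongs to $z$.

- If $E_{z,-}\le H_--1/p_0$, predict $+$.
- Otherwise, if $E_{z,+}\le H_+-1/p_0$, predict $-$.
- Otherwise $z$ is *free*, and the learner follows that group's Fixed Share instance.

The instance for $z$ runs over $\mathcal F$ and the two constant classifiers. It is updated only when it is used, and it charges $p_0\hat\mu_y^t/\hat p_{z,y}^t\le1$ for a mistake on label $y$.

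A group that is not free is behind on one type of error. A constant prediction adds errors of that type and none of the other, so catching up never raises $H_-$ or $H_+$.

### 5.2 Theoretical Analysis of Debt-MW

**Theorem 4 (Fairness for arbitrary experts).** *Let $\delta\in(0,1/2)$ and $\Delta=\sqrt{T\ln(kdT/\delta)}$. Against every adversary, with probability at least $1-\delta$, the following hold for all $t\le T$ and all mixtures $f$:*
$$\mathrm{gap}_t=O(\Delta/t),\qquad \mathrm{err}_t\le k\,\bigl(\mathrm{err}_t(f)+\mathrm{gap}_t(f)\bigr)+O(\Delta/t).$$
*The implied constants depend only on $p_0$.*

With two groups, the violation vanishes whatever the experts do, and the error is asymptotically at most twice that of the best fair mixture.

In the next two theorems, $(p_{z,y})$ is any fixed distribution with positive entries, and the learner may know it. An adversary specifies a strategy for each horizon, and limits are taken as $T\to\infty$. Let $\mu_{\min}=\min_y\mu_y$.

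**Theorem 5 (The factor $k$ is optimal).** *Suppose a learner has $\mathbb E\,\mathrm{gap}\to0$ against every adversary. For each $\epsilon\in(0,1/k]$ there is an adversary with a single expert $f$ such that*
$$\mathbb E\,\mathrm{gap}(f)\to0,\qquad \mathbb E\,\mathrm{err}(f)\to\mu_{\min}\epsilon,\qquad \mathbb E\,\mathrm{err}\ge k\mu_{\min}\epsilon-o(1).$$

This proof relies on the possibility that the expert ends up unfair. One might hope for a constant price when fairness is required only if all experts are fair. The next theorem rules this out. Call an adversary *fair* if $\mathbb E\,\mathrm{gap}(f)\to0$ for every expert $f$.

**Theorem 6 (Fair experts).** *Let $J\ge1$, $k\ge2J+3$ and $d\ge2^J$. Suppose a learner has $\mathbb E\,\mathrm{gap}\to0$ against every fair adversary. For each $C<1+J/2$ there are $\epsilon>0$, a fair adversary and an expert $f^*$ such that*
$$\mathbb E\,\mathrm{err}(f^*)\to\mu_{\min}\epsilon,\qquad \mathbb E\,\mathrm{err}\ge C\mu_{\min}\epsilon-o(1).$$

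For $k\ge5$, take $J=\lfloor(k-3)/2\rfloor$. With at least $2^J$ fair experts, the price then lies between $k/4$ and $k$.

## 6 Discussion

Drifting experts make equalized odds costly, but the cost is bounded and can be identified exactly. With a census and an attainable target it is $3/2$, for any number of groups. With stable group and label frequencies and no target it is $k$, because errors forced on one group must be matched in all the others.

These are worst-case results, and we report no experiments. Both algorithms sometimes override good advice in order to equalize rates, as batch post-processing does. Quota-MW concentrates these overrides on the last arrivals of each group, which may be unacceptable in some applications. It also requires $\tau_-+\tau_+$ to be below $2/3$.

**Future work.** For fair experts, the exact constant between $k/4$ and $k$ remains open, as does the price when there are few experts and many groups. Theorem 1 covers any number of labels, but equalizing whole multi-class confusion matrices would need a replacement for the quota rule.

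## References

- D. Adamskiy, W. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. *JMLR*, 2016.
- Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.
- Y. Bechavod, K. Ligett, A. Roth, B. Waggoner and Z. S. Wu. Equal opportunity in online classification with partial feedback. *NeurIPS*, 2019.
- A. Bernstein, S. Mannor and N. Shimkin. Online classification with specificity constraints. *NeurIPS*, 2010.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
- A. Blum, S. Gunasekar, T. Lykouris and N. Srebro. On preserving non-discrimination when combining expert advice. *NeurIPS*, 2018.
- A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- A. Blum and H. Shao. Online learning with primary and secondary losses. *NeurIPS*, 2020.
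- E. Chzhen, C. Giraud and G. Stoltz. A unified approach to fair online learning via Blackwell approachability. *NeurIPS*, 2021.
- C. Guzmán, N. Mehta and A. Mortazavi. Best-case lower bounds in online learning. *NeurIPS*, 2021.
- M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.
- E. Koutsoupias. Scheduling without payments. *Theory of Computing Systems*, 2014.
- S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- Y. Sun, I. Ramirez, A. Cuesta-Infante and K. Veeramachaneni. Towards reducing biases in combining multiple experts online. *IJCAI*, 2021. arXiv:1908.07009.

## 7 Appendix

### 7.1 Proofs for arbitrary sequences

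#### Proof of Lemma 1

We first show that the right-hand sides of (1) sum to at least one. Let $\sigma(i)$ attain the minimum for $i$. The map $\sigma$ has a cycle $\mathcal C$, of some length $m\ge1$. The ratios $\Phi_i/\Phi_{\sigma(i)}$ multiply to one around this cycle. The arithmetic-geometric mean inequality therefore gives
$$\sum_{i\in\mathcal C}M_{i\sigma(i)}\frac{\Phi_i}{\Phi_{\sigma(i)}}\ge m\Bigl(\prod_{i\in\mathcal C}M_{i\sigma(i)}\Bigr)^{1/m}\ge1 .$$
Normalizing can thus only decrease the terms in (1). Hence $\Phi_yq_i\le M_{iy}\Phi_i$ for all $i$ and $y$.

For $u,v\ge0$ we have $(1+u)(1-v)\le1+u-v$. In a round with label $y$, the total weight therefore increases by at most
$$\eta\Bigl(\Phi_y\hat\ell^t-\sum_iM_{iy}\Phi_i\sum_f\pi_{f,i}\ell_f^t\Bigr)=\eta\sum_i(\Phi_yq_i-M_{iy}\Phi_i)\sum_f\pi_{f,i}\ell_f^t\le0 .$$
So every final weight is at most $Kd$.

We have $\ln(1+\eta u)\ge\eta u/(1+\eta)$ for $u\in[0,1]$. We also have $\ln(1-v)\ge-v(1+\eta\bar M)$ for $0\le v\le\eta\bar M\le1/2$. Taking the logarithm of the final $w_{f,i}$ gives
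$$\frac{\eta}{1+\eta}\hat L_i-\eta(1+\eta\bar M)\sum_jM_{ij}L_{f,j}\le\ln(Kd).$$
This is the claim for single experts. It extends to mixtures by linearity. ∎

#### Proof of Lemma 2

Name the labels of a violating cycle $1,\dots,m$, with indices taken modulo $m$. Increasing entries of $M$ only weakens the guarantee. We may therefore assume that the entries $M_{i,i+1}$ are positive, with geometric mean $g<1/m$.

Choose $v_1,\dots,v_m\in(0,1]$ with $M_{i,i+1}v_{i+1}=g\,v_i$. This is possible because the required ratios multiply to one.

Draw labels independently and uniformly from the cycle. There are $m$ experts. Expert $f_i$ has loss $v_i$ on label $i$ and zero loss otherwise. Let $\xi_i$ be the expected fraction of rounds in which $f_i$ is selected.

The selection is independent of the current label, so $\mathbb E\hat L_i=v_i\xi_iT/m$. The guarantee for label $i$ against expert $f_{i+1}$ gives
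$$v_i\xi_i\le M_{i,i+1}v_{i+1}+o(1)=g\,v_i+o(1).$$
Hence $1=\sum_i\xi_i\le mg+o(1)$, a contradiction. ∎

#### Proof of Lemma 3

The initial state is safe, with $s=e_-$. A safe state with $r_-=0$ or $r_+=0$ is tight: the corresponding quota is zero, and $s$ can be chosen to give equality for the other label.

Consider a safe state that is not tight. Then $r_-,r_+\ge1$ and $\rho_-+\rho_+\le1$. The left endpoint of (4) is at most $\rho_-$, and the right endpoint is at least $1-\rho_+\ge\rho_-$. The interval thus contains $\rho_-\in[0,1]$. So the adjusted probability $x$ exists and lies in $[0,1]$. Let $\hat x$ be the proposed probability.

Suppose the label is $-$. The new quota is
$$\max\{0,Q_--x\}\le(1-\rho_+)(r_--1),$$
so the next state is safe with $s=1-\rho_+$.

Suppose also that the learner loses more than the proposal, that is, $x>\hat x$. Then $x$ is the left endpoint of (4), so $x>0$ and
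$$Q_--x=(1-\rho_+)(r_--1)\ge0.$$
The next state is then tight, and in it $L_-\le e_-n_-$. The case of label $+$ is symmetric.

It follows that a tight state is reached, at the latest when one label is exhausted. Before that, the learner loses no more than the proposal in any round, except possibly the last. In that exceptional round it stays within the quota of the label concerned. Hence at the first tight state $L_y\le n_y\max\{e_y,\hat R_y\}$ for both labels.

The constant prediction $s$ then adds exactly $s\,r_-=Q_-$ to $L_-$ and $(1-s)r_+=Q_+$ to $L_+$. The final loss on label $y$ is $L_y+Q_y=\max\{e_yn_y,L_y\}$, which gives both inequalities. ∎

#### Proof of Theorem 2

The matrix satisfies the cycle condition, $\bar M=1$, and $\eta\le1/2$. The scaled losses lie in $[0,1]$ by the definition of $B$.

Let $\lambda=\max\{1,\lambda_z\}$. On group $z$, some mixture has scaled loss at most $\lambda B$ on each label. Since $\ln(2d)/\eta=\eta B$, Lemma 1 bounds the scaled loss of the proposal on each label by
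$$\tfrac32(1+\eta)^2\lambda B+(1+\eta)\eta B\le\bigl(\tfrac32+4\eta+\tfrac52\eta^2\bigr)\lambda B\le c\lambda B .$$
Undoing the scaling gives $\hat R_{z,y}\le c\lambda\tau_y$. Lemma 3 with $e_y=c\,\tau_y$ completes the proof. ∎

#### Pools

A *pool* is a block of $N=N_-+N_+$ individuals from one group. It has $N_y$ individuals of label $y$, in uniformly random order, and they all receive the same vector of advice.

Let $\bar x$ be the learner's expected average probability of predicting $+$ on the pool. Its expected losses on the negatives and on the positives of the pool are
$$N_-\bar x\pm\sqrt N\qquad\text{and}\qquad N_+(1-\bar x)\pm\sqrt N.\tag{5}$$

To see this, consider the moment when $r$ individuals remain. Given the learner's information, the next label is $y$ with probability equal to the fraction of label $y$ among those $r$. This fraction has mean $N_y/N$ and variance at most $1/(4r)$. Replacing it by its mean changes the expected loss by at most $\sum_{r\le N}1/(2\sqrt r)\le\sqrt N$.

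#### Proof of Theorem 3

Expert $f_2$ always gives the opposite advice to $f_1$. The sequence begins with one pool in each of the groups $A$ and $B$. Each pool has $\epsilon n$ individuals of each label. Expert $f_1$ says $-$ on the pool of $A$ and $+$ on the pool of $B$.

Let $\bar x_A$ and $\bar x_B$ be the learner's averages on these pools. After exchanging the names of both the groups and the experts if necessary, we have $\bar x_A\ge\bar x_B$.

The sequence continues as follows.

- Group $A$ has a pool of $\epsilon n$ negatives and $(1-\epsilon)n$ positives, on which $f_1$ says $+$.
- Group $B$ has a pool of $\epsilon n$ positives and $(1-\epsilon)n$ negatives, on which $f_1$ says $-$.
- The remaining individuals arrive, and $f_1$ is correct on them.

All four error rates of $f_1$ equal $\epsilon$, and all four of $f_2$ equal $1-\epsilon$.

Let $u$ be the learner's average on the second pool of $A$. By (5), in expectation and up to $O(n^{-1/2})$,
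$$\mathrm{FPR}_A\ge\epsilon\bar x_A+\epsilon u,\qquad \mathrm{FNR}_A\ge\epsilon(1-\bar x_A)+(1-\epsilon)(1-u).$$
Eliminating $u$, and arguing symmetrically for $B$, we obtain
$$(1-\epsilon)\mathrm{FPR}_A+\epsilon\,\mathrm{FNR}_A\ge\epsilon+\epsilon(1-2\epsilon)\bar x_A,$$
$$(1-\epsilon)\mathrm{FNR}_B+\epsilon\,\mathrm{FPR}_B\ge\epsilon+\epsilon(1-2\epsilon)(1-\bar x_B).$$

The right-hand sides sum to at least $3\epsilon-2\epsilon^2$. Since $\mathrm{err}$ is the average of the four rates, the left-hand sides sum to at most $2\,\mathrm{err}+(1-2\epsilon)\,\mathrm{gap}$. Dividing by two proves the theorem. ∎

#### Proof of Proposition 1

(a) All cells have size $n$. The negatives of $A$ arrive first, and $f_1$ says $-$ on them. Over the whole sequence, $f_2$ errs on exactly $\epsilon n$ negatives of each group and on nobody else.

If $f_1$ goes on to be perfect, the error guarantee forces $\mathbb E\,\mathrm{FPR}_A=o(1)$. This rate is determined by the initial block, so the same holds for every continuation.

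Now let $f_1$ say $-$ forever instead. Both experts still have gap zero. Present the $n$ positives of $B$, together with the $\epsilon n$ negatives of $B$ on which $f_2$ errs, as one pool.

Fairness forces $\mathbb E\,\mathrm{FPR}_B=o(1)$. By (5), $\bar x=o(1)$ on this pool, and hence $\mathbb E\,\mathrm{FNR}_B=1-o(1)$. Thus $\mathbb E\,\mathrm{err}\ge1/4-o(1)$, while $\mathrm{err}(f_2)=\epsilon/2$. Taking $\epsilon$ small gives a contradiction.

(b) In one group, present a pool with $n$ individuals of each label, on which $f_1$ says $+$ and $f_2$ says $-$. By (5), the learner's expected loss on some label $y$ is at least $n/2-O(\sqrt n)$.

Append $\lceil n/\epsilon\rceil$ individuals of the other label to this group. Both experts are correct on them and on all other groups. The expert that said $y$ on the pool meets the target. The learner's expected error rate on label $y$ is at least $1/2-o(1)$. ∎

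### 7.2 Proofs for stochastic groups and labels

#### Proof of Theorem 4

Constants may depend on $p_0$, and hence on $k\le1/(2p_0)$.

*Concentration.* With probability at least $1-\delta$, the following two statements hold.

First, by Hoeffding's inequality and a union bound, all the estimates in round $t$ are within $O(\sqrt{\ln(kT/\delta)/t})$ of their true values. These errors sum to $O(\Delta)$. In every sum over rounds below, we may therefore replace $\hat p^t_{z,y}$ and $\hat\mu^t_y$ by $p_{z,y}$ and $\mu_y$ at a cost of $O(\Delta)$.

Second, the mode of each group is determined before the cell is drawn. By Azuma's inequality and a union bound, for every interval $I$, cell $(z,y)$ and mode,
$$\sum_{t\in I:\ z\text{ has that mode}}\Bigl(\frac{\mathbf 1\{(z^t,y^t)=(z,y)\}}{p_{z,y}}-1\Bigr)=O(\Delta).\tag{6}$$

Summing (6) over the modes gives $n_{z,y}(t)/p_{z,y}=t+O(\Delta)$. Hence
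$$E_{z,y}(t)=\frac{L_{z,y}(t)}{p_{z,y}}+O(\Delta)=t\,R_{z,y}(t)+O(\Delta).\tag{7}$$
In the same way, $L_{f,z,y}(t)/p_{z,y}=t\,R_{f,z,y}(t)+O(\Delta)$ for every mixture $f$.

*Error.* Let $F_{z,y}$ be the part of $E_{z,y}$ collected while $z$ is free. A score increases by at most $1/p_0$ in a round, so a group that is not free cannot raise $H_-$ or $H_+$. Thus $H_y\le\sum_zF_{z,y}$.

The regret bound of Fixed Share, together with the nonnegativity of losses, gives
$$\sum_y\mu_yF_{z,y}(t)\le t\sum_y\mu_yR_{f,z,y}(t)+O(\Delta).$$
For all $z'$ we have $R_{f,z,y}\le R_{f,z',y}+\mathrm{gap}_t(f)$. Since $\mu_y=\sum_{z'}p_{z',y}$, the right-hand side above is at most $t\,(\mathrm{err}_t(f)+\mathrm{gap}_t(f))+O(\Delta)$. By (7),
$$t\,\mathrm{err}_t\le\sum_y\mu_yH_y(t)+O(\Delta)\le kt\,\bigl(\mathrm{err}_t(f)+\mathrm{gap}_t(f)\bigr)+O(\Delta).$$

*Fairness.* Put $E_z=E_{z,-}+E_{z,+}$ and $H=H_-+H_+$. We claim that on every interval $I$:

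(A) $E_z$ increases by at most $|I|+O(\Delta)$.

(B) If $z$ is never free in $I$, then $E_z$ increases by at least $|I|-O(\Delta)$.

In either constant mode, the learner errs on exactly one label of group $z$. By (6), the increase of $E_z$ over the rounds in that mode equals their number, up to $O(\Delta)$. This proves (B).

For (A) it remains to treat the free rounds of $I$. Compare Fixed Share with the constant classifier that errs on the rarer label. By (6), the increase of $\sum_y\mu_yF_{z,y}$ is at most $\mu_{\min}$ times the number of free rounds, plus $O(\Delta)$. Since $\mu_y\ge\mu_{\min}\ge p_0$, dividing by $\mu_{\min}$ proves (A).

Now fix $z$ and $t$. Let $s\le t$ be the last round in which $z$ is free. Such a round exists because every group is free in round 1. Then $E_z(s)\ge H(s)-O(1)$, and (B) gives
$$E_z(t)\ge H(s)+(t-s)-O(\Delta).$$

Let $s'\in[s,t]$ be the last round in which some group $z'$ is free. The value of $H$ does not change between $s'$ and $t$. By (A),
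$$H(t)=H(s')\le E_{z'}(s')+O(1)\le E_{z'}(s)+(s'-s)+O(\Delta)\le H(s)+(t-s)+O(\Delta).$$

Subtracting the two bounds gives $\sum_y\bigl(H_y(t)-E_{z,y}(t)\bigr)\le O(\Delta)$. Both terms are nonnegative, so each is $O(\Delta)$. Equation (7) now gives $\mathrm{gap}_t=O(\Delta/t)$. ∎

#### Notation for the lower bounds

By symmetry, assume $\mu_+=\mu_{\min}$. Rescale time to $[0,1]$. Rounding times to multiples of $1/T$ contributes only $o(1)$.

Our adversaries draw fresh advice in each round, from a distribution that depends only on the time and the current cell. Define
$$a_z(t)=\frac{\mathbb E\,L_{z,-}(\lfloor tT\rfloor)}{p_{z,-}T},\qquad b_z(t)=\frac{\mathbb E\,L_{z,+}(\lfloor tT\rfloor)}{p_{z,+}T},\qquad S_z=a_z+b_z .$$
Thus $a_z$ and $b_z$ are the time integrals of the learner's error probabilities on the two cells of $z$. Define $a_{f,z}$, $b_{f,z}$ and $S_{f,z}$ for experts in the same way.

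Cell sizes concentrate, so $\mathbb E\,\mathrm{FPR}_z=a_z(1)+o(1)$ and $\mathbb E\,\mathrm{FNR}_z=b_z(1)+o(1)$. We use three facts.

(F1) Call the advice *silent* on $z$ if its distribution is the same on $(z,-)$ and $(z,+)$. While it is silent, the learner's prediction on $z$ is independent of the label. So $S_z$ grows at rate exactly one, and so does each $S_{f,z}$.

(F2) If $\mathbb E\,\mathrm{gap}\to0$, then $a_z(1)$ and $b_z(1)$ are each equal across groups up to $o(1)$. Consequently, for every $z$,
$$\mathbb E\,\mathrm{err}=\mu_-a_z(1)+\mu_+b_z(1)+o(1)\ge\mu_{\min}S_z(1)-o(1).$$

(F3) If $a_{f,z}(1)$ and $b_{f,z}(1)$ do not depend on $z$, then $\mathbb E\,\mathrm{gap}(f)\to0$ by the law of large numbers.

#### Proof of Theorem 5

For $j=1,\dots,k$, during $[(j-1)\epsilon,j\epsilon]$ the expert says $-$ on group $j$. All its other advice is correct. Then $a_{f,z}(1)=0$ and $b_{f,z}(1)=\epsilon$ for every $z$, which gives the two claims about $f$.

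At time $j\epsilon$ the adversary could instead make the advice silent on all groups until the end. By (F1), the differences $S_z-S_{z'}$ would then stay fixed. By (F2), the values $S_z(j\epsilon)$ must therefore agree up to $o(1)$.

During the $j$-th block the advice is silent on group $j$, so $S_j$ grows by $\epsilon$. By induction, $S_z(j\epsilon)\ge j\epsilon-o(1)$ for every $z$. Taking $j=k$ and applying (F2) proves the theorem. ∎

#### Proof of Theorem 6

The adversary may now use only continuations in which every expert ends up fair. We first identify what such continuations force.

Call time $t<1$ *repairable* if, for all $f,z,z'$,
$$|a_{f,z}(t)-a_{f,z'}(t)|\le\frac{1-t}2\qquad\text{and}\qquad|b_{f,z}(t)-b_{f,z'}(t)|\le\frac{1-t}2 .$$
Every $t\le1/3$ is repairable. Call two groups $z_0,z_1$ *twins* at time $t$ if $S_{f,z_0}(t)=S_{f,z_1}(t)$ for every expert $f$.

**Claim 1.** *At a repairable time $t$ there is a fair continuation. If $z_0,z_1$ are twins at that time, then $S_{z_0}(t)=S_{z_1}(t)+o(1)$.*

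*Proof.* From time $t$ on, let the experts err independently given the cell. Expert $f$ errs on $(z,-)$ and on $(z,+)$ with respective probabilities
$$\frac12+\frac{a_{f,z_0}(t)-a_{f,z}(t)}{1-t}\qquad\text{and}\qquad\frac12+\frac{b_{f,z_0}(t)-b_{f,z}(t)}{1-t}.$$
These lie in $[0,1]$, and the adversary is fair by (F3).

On $z_0$ and on any twin $z_1$, the two probabilities sum to one for every expert. The advice is therefore silent on both groups. Now (F1) and (F2) give the claim. ∎

*The construction.* Choose $\gamma\in(0,1/2)$ with $1+J(1/2-\gamma)>C$. Then choose $\epsilon$ so small that
$$h:=(2J+1+4/\gamma)\,\epsilon\le\gamma/12.$$
Index $2^J$ experts by the strings in $\{1,2\}^J$. Any further experts copy one of these. Advice is correct unless stated otherwise.

There are $J$ phases, each of length $2\epsilon$. We maintain a set of *active* groups that are pairwise twins at the start of each phase. Initially all groups are active. Each phase retires two, so at least five are active whenever a phase starts. By Claim 1, the active groups then share a common value of $S_z$, up to $o(1)$. Call it the *level*.

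In phase $j$, *side* $i$ consists of the experts whose $j$-th symbol is $i$. Pick five active groups $G_0,G_1,G_2,U,V$.

*Step 1* lasts for time $\epsilon$. On $G_0$ all experts say $-$. For $i=1,2$, side $i$ is correct on $G_i$ and the other side says $-$ there. Let $t_0$ be the end of this step, and put
$$\theta=\frac1\epsilon\Bigl(S_{G_0}(t_0)-\frac{S_{G_1}(t_0)+S_{G_2}(t_0)}2\Bigr).$$

**Claim 2.** *For all large $T$, we have $\theta<1/2+\gamma$.*

We finish the construction before proving Claim 2. By (F1), $S_{G_0}(t_0)$ equals the level plus $\epsilon$, up to $o(1)$. So for some $i\in\{1,2\}$, the value $S_{G_i}(t_0)$ exceeds the level by at least $(1/2-\gamma)\epsilon-o(1)$. Declare side $i$ the winner. This choice depends only on the learner and on $T$.

*Step 2* also lasts for time $\epsilon$. The losing side says $-$ on all active groups other than $G_0,G_1,G_2$. Then $G_0$ and $G_{3-i}$ are retired.

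On each remaining active group, including $G_i$, the phase has added $0$ to $S_{f,z}$ for winning experts and $\epsilon$ for losing experts. These groups are therefore twins again. Since $S_{G_i}$ cannot decrease, the level has risen by at least $(1/2-\gamma)\epsilon-o(1)$.

After the last phase, all experts say $-$ on the active groups for time $\epsilon$. By (F1), these groups then have
$$S_z\ge\bigl(1+J(\tfrac12-\gamma)\bigr)\epsilon-o(1)\ge C\epsilon-o(1).$$

Let $f^*$ be the expert that was on the winning side in every phase. It has $b_{f^*,z}=\epsilon$ on every group. No expert has made a false positive.

Finally, each other expert $f$ says $-$ on each group $z$ just long enough to raise $b_{f,z}$ to the current value of $\max_{z'}b_{f,z'}$. This takes time at most $(2J+1)\epsilon$. The adversary is fair by (F3), and $\mathbb E\,\mathrm{err}(f^*)\to\mu_{\min}\epsilon$. Fact (F2) gives the theorem.

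*Proof of Claim 2.* Suppose $\theta\ge1/2+\gamma$ for infinitely many $T$, and restrict attention to those horizons. We construct a different fair continuation from time $t_0$ on which the learner is unfair.

The idea is to make $U$ and $V$ twins of $G_0,G_1,G_0,G_2$ in turn, many times. Claim 1 forces the learner to follow these moves. Following them pushes it toward false positives on $U$ and toward false negatives on $V$.

On every group other than $U$ and $V$, all experts toss fair coins. The differences among $S_{G_0},S_{G_1},S_{G_2}$ then stay fixed, and so do the corresponding differences for each expert. On $U$ and $V$, all experts are first wrong for time $\epsilon$. This makes both groups twins of $G_0$.

We then repeat a cycle of four legs, each of length $\epsilon/\gamma$. Experts on the same side give the same advice, and the two sides are independent given the cell. The table lists their error probabilities on $(U,-)$ and $(U,+)$. On $V$, the two entries of each pair are exchanged.

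| Leg | Side 1 | Side 2 | Twin of $U$ and $V$ at the end |
|---|---|---|---|
| 1 | $(1-\gamma,\,0)$ | $(\gamma/2,\,1-\gamma/2)$ | $G_1$ |
| 2 | $(1,\,\gamma)$ | $(\gamma/2,\,1-\gamma/2)$ | $G_0$ |
| 3 | $(\gamma/2,\,1-\gamma/2)$ | $(1-\gamma,\,0)$ | $G_2$ |
| 4 | $(\gamma/2,\,1-\gamma/2)$ | $(1,\,\gamma)$ | $G_0$ |

To verify the last column, note that $S_{f,G_0}-S_{f,G_i}$ equals $\epsilon$ for $f$ on side $i$ and $0$ otherwise. In each leg, one side has error probabilities summing to $1\mp\gamma$, so its $S_{f,U}$ and $S_{f,V}$ move by $\mp\epsilon$ relative to $G_0$. We call it the *moving* side. The other side's advice is independent of the label.

Over a complete cycle, every expert has average error probability $1/2$ on every cell. Hence the differences between groups in $a_{f,z}$ and $b_{f,z}$ never exceed $t_0+\epsilon+4\epsilon/\gamma\le h$. All times up to $1-2h$ are therefore repairable.

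Run as many complete cycles as fit before time $1-2h$, and finish with the fair continuation of Claim 1. The cycles have total length at least $1-3h$. Their number does not depend on $T$.

Consider the learner on $U$ at some time during a cycle. Let $v$ and $u$ be its probabilities of predicting $+$ when the moving side says $+$ and $-$ respectively. Both are averaged over the history and over the other side's advice, neither of which depends on the current label. The learner's error probabilities $(a_U',b_U')$ are
$$\bigl(v-\gamma(v-u),\;1-v\bigr)\ \text{ in legs 1 and 3},\qquad\bigl(v,\;1-v+\gamma(v-u)\bigr)\ \text{ in legs 2 and 4}.$$
So $S_U'=1-\gamma(v-u)$ in legs 1 and 3, and $S_U'=1+\gamma(v-u)$ in legs 2 and 4. In all four legs,
$$a_U'-b_U'=2v-1-\gamma(v-u)\ge2(v-u)-1-\gamma .\tag{8}$$

Apply Claim 1 at both ends of each leg. The integral of $\gamma(v-u)$ over each of legs 1 and 2 equals $S_{G_0}(t_0)-S_{G_1}(t_0)+o(1)$. Over each of legs 3 and 4 it equals $S_{G_0}(t_0)-S_{G_2}(t_0)+o(1)$. A cycle has length $4\epsilon/\gamma$, so the average of $v-u$ over a cycle is $\theta+o(1)$.

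By (8), $a_U-b_U$ grows during the cycles at an average rate of at least $2\theta-1-\gamma-o(1)\ge\gamma-o(1)$. The same argument with the labels exchanged shows that $a_V-b_V$ decreases at an average rate of at least $\gamma-o(1)$.

The time outside the cycles is at most $3h$, so each of these two quantities changes by at most $3h$ there. At time $1$,
$$(a_U-b_U)-(a_V-b_V)\ge2\gamma(1-3h)-6h-o(1)\ge\gamma-o(1).$$
The adversary is fair, so this contradicts (F2). This proves Claim 2 and completes the proof of Theorem 6. ∎
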